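# Sharp Error Bounds for Predictive-Density Model Selection with Finite-Variance Noise and Any Number of Nested Models

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Djurić and Kay proved that their symmetric rule for choosing among nested linear models from $M$ data records is consistent if the noise is white Gaussian and the signal, the models, and the number $L$ of estimation records are fixed. We assume only that the noise records are martingale differences with a known bound on their conditional covariance. For signals whose partial signal-to-noise ratios are at least $\eta$, the worst-case error probability of the rule is found within absolute constant factors, for any number $q$ of models. It tends to zero if and only if $L/M\to0$ and $\sqrt{M\eta}-\sqrt{\ln(M/L)}\to\infty$. A suitable $L$ thus exists whenever $M\eta\to\infty$, whereas Gaussian likelihood criteria with deterministic penalties require $M\eta/\ln q\to\infty$. We also obtain an exact test for almost sure consistency over the noise class. Finally, a two-stage version of the rule, which uses $\eta$, attains the minimax error exponent uniformly in $q$ as $M$ and $M\eta$ tend to infinity.**

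## I. Introduction

WHEN a signal is recorded repeatedly, some records can be used to fit a model and the others to judge it. Djurić and Kay [5] did this with Bayesian predictive densities. Averaging the log predictive density over all choices of $L$ estimation records out of $M$ gave their *symmetric estimator* of the model order. The same averaging appears in the geometric intrinsic Bayes factor [1]. Their main result is that, in white Gaussian noise and for a fixed signal and list of models, the estimator is consistent if $L$ is fixed and inconsistent if $M-L$ is fixed. They also bounded the error probabilities under additional assumptions, [5, (27)–(29)], which reduce the problem to the two neighbors of the true order.

A vanishing estimation fraction is the familiar consistency condition for least squares cross-validation [14], [19], which under regularity conditions behaves like a penalized likelihood criterion [15]. Cross-validatory Bayes factors for two Gaussian models, one of growing dimension, are treated in [6]. Almost sure consistency of information criteria is studied in [8], [13], and, for mixtures of unbounded order, in [7]. For growing lists of regression models, [10] ties the admissible size of the list to the tails of the noise. More recently, [20] treats very general lists with independent sub-Weibull noise. In [11] the noise is a martingale difference sequence with exponential moments, and with a logarithmic penalty the list grows more slowly than the logarithm of the sample size. Several of these papers cover nonnested or nonlinear models, which we do not.

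We show that for nested linear models the symmetric estimator needs no moment beyond the second, no independence, and no limit on the number of models. The noise records need only be martingale differences with bounded conditional covariance. We determine the worst-case error probability within constant factors, and give necessary and sufficient conditions for uniform and for almost sure consistency. These results cannot be obtained through an equivalence with information criteria, because we prove that the corresponding guarantees fail for the minimum description length (MDL) rule. The difference is that the symmetric estimator never correlates a record with itself. This device is well known in high-dimensional testing [3]. Here it turns out to be necessary if a quadratic criterion is to handle arbitrarily many models.

Section II gives the assumptions. Lower bounds are derived from two models in Section III, and the main result is proved in Section IV. Section V deals with consistency and the choice of $L$. Section VI compares the estimator with other rules and finds the best possible error exponent. Section VII concludes, and the longer proofs are in the appendices.

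## II. Problem Formulation

We observe $M\ge2$ records of length $N$,

$$\mathbf y_j=\mathbf H_m\theta_m+\mathbf e_j,\qquad j=1,\dots,M,$$

where $1\le m\le q$ and $2\le q\le N$. The known matrix $\mathbf H_q$ has full column rank, $\mathbf H_k$ consists of its first $k$ columns, and $\mathbf P_k$ projects onto their span. For $1\le L\le M-1$, the symmetric estimator $\hat m$ of [5, (20)] minimizes

$$J_k=-\sum_{j\ne l}\mathbf y_j^T\mathbf P_k\mathbf y_l+k(M-1)\sigma^2\lambda,\qquad \lambda=\frac{M}{M-L}\ln\frac ML,$$

over $1\le k\le q$. Ties may be broken in any way. Since $1-1/z<\ln z<z-1$ for $z>1$,

$$\max\{1,\ln(M/L)\}<\lambda<1+\ln(M/L).\tag{1}$$

The noise class $\mathcal W$ consists of all sequences with

$$E(\mathbf e_j\mid\mathbf e_1,\dots,\mathbf e_{j-1})=\mathbf 0,\qquad E(\mathbf e_j\mathbf e_j^T\mid\mathbf e_1,\dots,\mathbf e_{j-1})\preceq\sigma^2\mathbf I,\tag{2}$$

where $\sigma^2$ is known and $\preceq$ is the positive semidefinite order. The records need not be identically distributed, and the samples within a record may be dependent.

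Choose orthonormal vectors $\mathbf u_i$ with $\mathbf P_k=\sum_{i\le k}\mathbf u_i\mathbf u_i^T$, and write

$$x_{ji}=\mathbf u_i^T\mathbf y_j/\sigma=a_i+\xi_{ji},\qquad a_i=\mathbf u_i^T\mathbf H_m\theta_m/\sigma .$$

Then $a_i=0$ for $i>m$. The vectors $\boldsymbol\xi_j\in\mathbb R^q$ satisfy (2) with $\sigma=1$, and every such sequence arises from a member of $\mathcal W$.

For $\eta>0$, the signal class $\mathcal S(\eta)$ consists of the signals, of any order $m\le q$, for which

$$\sum_{i=m-k+1}^{m}a_i^2\ge k\eta,\qquad 1\le k<m.\tag{3}$$

For $k=1$ the left side is the partial signal-to-noise ratio (SNR) of [5]. Every signal with $a_m\neq0$ belongs to some $\mathcal S(\eta)$. The worst-case error probability of a rule is

$$\mathcal R=\sup_{\mathcal S(\eta),\,\mathcal W}\mathcal P(\text{the selected order is not }m).$$

For the symmetric estimator we denote it by $\mathcal R_{\rm sym}$. A rule is *uniformly consistent* if $\mathcal R\to0$ as $M\to\infty$, where $L,\eta,q,N$, and $\mathbf H_q$ may all vary with $M$.

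With $\circ$ denoting the entrywise product, define

$$\mathbf S_M=\sum_{j\le M}\boldsymbol\xi_j,\qquad \mathbf Q_M=\sum_{\substack{j,l\le M\\ j\ne l}}\boldsymbol\xi_j\circ\boldsymbol\xi_l .$$

As in the random walk analysis of information criteria [17], we write the criterion as a partial sum:

$$J_k=-(M-1)\sigma^2\sum_{i\le k}(T_i-\lambda),\qquad T_i=Ma_i^2+2a_iS_{M,i}+\frac{Q_{M,i}}{M-1}.\tag{4}$$

The results will be expressed through $\lambda$ and

$$\Delta=\max\{0,\sqrt{M\eta}-\sqrt\lambda\},$$

with $\Delta^{-2}=\infty$ when $\Delta=0$.

## III. The Two-Model Case

We begin by comparing orders 1 and 2. By (4), $T_2>\lambda$ excludes $\hat m=1$, and $T_2<\lambda$ excludes $\hat m=2$. Lower bounds found in this way hold for every $q$.

Suppose first that the noise is white Gaussian with variance $\sigma^2$. Then $T_2=(\sqrt M a_2+Z)^2-V$, where $Z$ is standard normal and $V$ is the sample variance of the $x_{j2}$. The variable $V$ is independent of $Z$ and has mean one, so $\mathcal P(V\le2)\ge1/2$. For $m=1$ this gives

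$$\mathcal P(\hat m\ne m)\ge\tfrac12\mathcal P(Z^2>\lambda+2).\tag{5}$$

For $m=2$ and $a_2=\sqrt\eta$, the inequalities $V\ge0$ and $\lambda>1$ give

$$\mathcal P(\hat m\ne m)\ge\mathcal P\big(|\sqrt{M\eta}+Z|<\sqrt\lambda\big)\ge\mathcal P(-\Delta-1<Z<-\Delta).\tag{6}$$

Impulsive noise can cause much larger errors. An *impulse of height* $A\ge1$ is a random variable that equals $A$ and $-A$ with probability $1/(2A^2)$ each, and zero otherwise. It has mean zero and variance one.

*Proposition 1:* For all $M,L,q$, and $\eta$,

$$\mathcal R_{\rm sym}\ge\tfrac1{28}\min\{1,\lambda^{-2}+\Delta^{-2}\}.$$

This remains true if $\mathcal W$ is restricted to independent, identically distributed records with covariance $\sigma^2\mathbf I$.

*Proof:* Let the $\xi_{j2}$ be independent impulses of height $A\ge\sqrt M$, with independent Gaussian noise in all other directions. Then $(1-A^{-2})^{M-1}\ge1/e$.

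Take $m=1$ and $A^2=M\lambda$. The probability that exactly two impulses are nonzero and that they have the same sign is at least $\binom M2/(2eA^4)\ge1/(8e\lambda^2)$. On this event $T_2=2A^2/(M-1)>\lambda$.

Next take $m=2$, $a_2=\sqrt\eta$, and $A=t\sqrt M$ with $t=\max\{1,\Delta\}$. With probability at least $1/(2et^2)$, exactly one impulse is nonzero and it is negative. Then $T_2=M\eta-2t\sqrt{M\eta}<\lambda$. This is immediate if $\Delta=0$, and otherwise follows from $M\eta-\lambda=\Delta(\sqrt{M\eta}+\sqrt\lambda)$.

Hence $\min\{1,\lambda^{-2}+\Delta^{-2}\}\le\lambda^{-2}+t^{-2}\le10e\,\mathcal R_{\rm sym}$. ◇

## IV. The General Case

We now show that additional models raise the worst-case error by at most a constant factor. Summing Chebyshev bounds over the competing orders would lose a factor $\ln q$. Two properties avoid this loss. For $\mathbf K\succeq0$, write $\|\mathbf z\|_{\mathbf K}^2=\mathbf z^T\mathbf K\mathbf z$.

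*Property 1:* Under (2), $\mathbf S_M$ and $\mathbf Q_M$ are square integrable martingales in $M$. For deterministic $\mathbf K\succeq0$,

$$E\|\mathbf S_M\|_{\mathbf K}^2\le M\operatorname{tr}\mathbf K,\qquad E\|\mathbf Q_M\|_{\mathbf K}^2\le2M(M-1)\operatorname{tr}\mathbf K .$$

*Proof:* By linearity it suffices to take $\mathbf K=\mathbf v\mathbf v^T$. The claim for $\mathbf S_M$ follows from (2) and the orthogonality of martingale increments. Next,

$$\mathbf v^T(\mathbf Q_j-\mathbf Q_{j-1})=2(\mathbf v\circ\mathbf S_{j-1})^T\boldsymbol\xi_j .$$

This has conditional mean zero, and its second moment is at most $4\sum_iv_i^2ES_{j-1,i}^2\le4(j-1)\|\mathbf v\|^2$. Summing over $j$ completes the proof. ◇

The second property yields a maximal inequality of the Rademacher–Menshov type. We need it in matrix form.

*Property 2:* Let $1\le r\le n$, and let $\mathbf v_r,\dots,\mathbf v_n$ satisfy $\mathbf v_i^T\mathbf v_k=t_k\le1/k$ for $r\le i\le k\le n$. Then there is a matrix $\mathbf K$ with

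$$\mathbf K\succeq\mathbf v_k\mathbf v_k^T\quad(r\le k\le n),\qquad \operatorname{tr}\mathbf K\le3/\sqrt r .$$

*Proof:* Put $\mathbf v_{n+1}=\mathbf 0$, $t_{n+1}=0$, and $\mathbf D_k=\mathbf v_k\mathbf v_k^T-\mathbf v_{k+1}\mathbf v_{k+1}^T$. Let $\mathbf K=\sum_{k=r}^n\mathbf D_k^+$, where $\mathbf D_k^+$ is the positive part of $\mathbf D_k$. Then $\mathbf v_k\mathbf v_k^T=\sum_{i\ge k}\mathbf D_i\preceq\mathbf K$.

With $\mathbf f=\mathbf v_k-\mathbf v_{k+1}$ and $\mathbf g=\mathbf v_k+\mathbf v_{k+1}$, we have $\mathbf D_k=(\mathbf f\mathbf g^T+\mathbf g\mathbf f^T)/2$. Thus $\operatorname{tr}\mathbf D_k^+=(\mathbf f^T\mathbf g+\|\mathbf f\|\|\mathbf g\|)/2$. Here $\mathbf f^T\mathbf g=\|\mathbf f\|^2=t_k-t_{k+1}$ and $\|\mathbf g\|^2=t_k+3t_{k+1}\le4/k$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}\mathbf K\le\frac{t_r}2+\sum_{k=r}^n\sqrt{\frac{t_k-t_{k+1}}k}\le\frac1{2r}+\Big(\sum_{k=r}^nk^{-3/2}\Big)^{1/2}\Big(\sum_{k=r}^n\sqrt k\,(t_k-t_{k+1})\Big)^{1/2}.$$

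The first sum in parentheses is at most $3/\sqrt r$. The second equals

$$\sqrt r\,t_r+\sum_{k=r+1}^nt_k(\sqrt k-\sqrt{k-1})\le\frac1{\sqrt r}+\int_r^\infty\frac{dz}{2z^{3/2}}=\frac2{\sqrt r}.$$

Finally, $\frac12+\sqrt6<3$. ◇

Our main result is the following.

*Proposition 2:* For every signal in $\mathcal S(\eta)$, every noise in $\mathcal W$, and every integer $r\ge1$,

$$\mathcal P(\hat m\ge m+r)\le\frac{6M}{(M-1)\lambda^2\sqrt r},\qquad \mathcal P(\hat m\le m-r)\le\frac{12}{\Delta^2\sqrt r}.\tag{7}$$

Consequently, for all $M,L,q,N$, and $\eta$,

$$\tfrac1{28}\min\{1,\lambda^{-2}+\Delta^{-2}\}\ \le\ \mathcal R_{\rm sym}\ \le\ 12\min\{1,\lambda^{-2}+\Delta^{-2}\}.\tag{8}$$

*Proof:* For $r\le k\le q-m$, let $\mathbf c_k$ have entries $1/k$ in positions $m+1,\dots,m+k$ and zeros elsewhere. These vectors satisfy Property 2 with $t_k=1/k$. Let $\mathbf K$ be the resulting matrix. If $\hat m=m+k$, then $J_{m+k}\le J_m$, which by (4) means $\mathbf c_k^T\mathbf Q_M\ge(M-1)\lambda$. Therefore $\hat m\ge m+r$ implies

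$$\|\mathbf Q_M\|_{\mathbf K}\ge(M-1)\lambda.\tag{9}$$

Property 1 and Markov's inequality give the first bound in (7).

For $r\le k<m$, let $F_k$ denote the left side of (3). Let $\mathbf b_k$ and $\mathbf c_k'$ have entries $\sqrt\eta\,a_i/F_k$ and $1/k$, respectively, in positions $i=m-k+1,\dots,m$, and zeros elsewhere. For $l\le k$ we have $\mathbf b_l^T\mathbf b_k=\eta/F_k\le1/k$. Thus both families satisfy Property 2, with matrices $\mathbf K'$ and $\mathbf K''$, say.

If $\hat m=m-k$, then $\sum_{i=m-k+1}^mT_i\le k\lambda$. Multiplication by $\eta/F_k$ gives

$$M\eta+2\sqrt\eta\,\mathbf b_k^T\mathbf S_M+\frac{k\eta}{F_k}\,\frac{\mathbf c_k'^T\mathbf Q_M}{M-1}\le\frac{k\eta}{F_k}\lambda .$$

Since $k\eta/F_k\le1$, the event $\hat m\le m-r$ implies

$$M\eta-\lambda\le2\sqrt\eta\,\|\mathbf S_M\|_{\mathbf K'}+\frac{\|\mathbf Q_M\|_{\mathbf K''}}{M-1}.\tag{10}$$

By Property 1 and Minkowski's inequality, the right side has second moment at most $12(\sqrt{M\eta}+1)^2/\sqrt r$. If $\Delta>0$, the left side is at least $\Delta(\sqrt{M\eta}+1)$. Markov's inequality gives the second bound in (7). Taking $r=1$ and using Proposition 1, we obtain (8). ◇

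For overparametrization, the leading constant can also be found. Let $n=q-m\ge1$, regard $\mathbf c_1,\dots,\mathbf c_n$ as vectors in $\mathbb R^n$, and define

$$\kappa_n=\min\{\operatorname{tr}\mathbf K:\ \mathbf K\succeq\mathbf c_k\mathbf c_k^T,\ 1\le k\le n\}.\tag{11}$$

Then $\kappa_1=1$. Since $K_{kk}\ge k^{-2}$, Property 2 gives $\sum_{k\le n}k^{-2}\le\kappa_n\le3$.

*Proposition 3:* Let $n=q-m\ge1$ be fixed, and let the signal lie in $\mathcal S(\eta)$ with $M\eta>\lambda$. As $\lambda\to\infty$,

$$\sup_{\mathcal W}\mathcal P(\hat m>m)=\frac{2\kappa_n+o(1)}{\lambda^2}.$$

*Proof:* See Appendix A.

The Cantelli bound of [5, (31)] is asymptotic to $2/\lambda^2$. Over $\mathcal W$ it is therefore asymptotically exact with one superfluous model, and it fails with two or more.

## V. Consistency and Choice of the Estimation Set

We now consider two questions:

1) For which choices of $L$ is the estimator uniformly consistent, and which choice is best?
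2) As records accumulate, when does it make only finitely many errors?

*Proposition 4:* Let $M\to\infty$, with $L,\eta,q$, and $N$ depending on $M$ in any way. The following are equivalent:

(a) $\mathcal R_{\rm sym}\to0$;

(b) $L/M\to0$ and $\sqrt{M\eta}-\sqrt{\ln(M/L)}\to\infty$;

(c) with only two models and white Gaussian noise of variance $\sigma^2$, the error probability of $\hat m$ tends to zero uniformly over $\mathcal S(\eta)$.

If $M\eta\to\infty$, they hold for $L=\lceil1/\eta\rceil$. Otherwise no rule of any kind is uniformly consistent.

*Proof:* By (1), condition (b) means that $\lambda\to\infty$ and $\Delta\to\infty$. Thus (8) shows that (a) and (b) are equivalent and that they imply (c). By (5) and (6), (c) implies (b).

If $M\eta\to\infty$ and $L=\lceil1/\eta\rceil$, then $L/M\to0$ and $M/L\le M\eta$, so (b) holds. Finally, in Gaussian noise every test between $a_2=0$ and $a_2=\sqrt\eta$ has maximal error probability at least $\mathcal P(Z>\sqrt{M\eta}/2)$, by the Neyman–Pearson lemma. ◇

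The consistency theorem of [5] is the special case of Gaussian noise with $L,\eta,q$, and $N$ fixed.

The best $L$ also follows from (8). Suppose $M\eta\ge16$, and put

$$L^*=\big\lceil Me^{-\sqrt{M\eta}}\,\big\rceil .$$

For this choice, (1) gives $\min\{\ln M,\sqrt{M\eta}-\ln2\}\le\lambda\le1+\sqrt{M\eta}\le M\eta/3$, and hence $\Delta\ge0.4\sqrt{M\eta}$. For every $L$, on the other hand, $\lambda\le1+\ln M$ and $\Delta^2\le M\eta$. Up to absolute constant factors, therefore, $L^*$ minimizes $\mathcal R_{\rm sym}$, and the minimum is

$$\frac1{M\eta}+\frac1{\ln^2M}.$$

We have $L^*=1$ when $M\eta\ge\ln^2M$, which supports the recommendation made in [5].

For the second question, fix the models and a signal in $\mathcal S(\eta)$. Let $L_M$ be any deterministic sequence with $1\le L_M<M$, and let $\lambda_M$ and $\hat m_M$ be the corresponding penalty and estimate. Define

$$\Lambda_n=\min\{\lambda_M:\ 2^n<M\le2^{n+1}\}.$$

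*Proposition 5:* Let $m<q$. Then $\hat m_M\to m$ almost surely for every noise in $\mathcal W$ if and only if

$$\sum_n\Lambda_n^{-2}<\infty.\tag{12}$$

More precisely, if $\lambda_M\le M\eta/2$ for all $M>2^{n_0}$, then

$$\mathcal P(\hat m_M\ne m\text{ for some }M>2^{n_0})\le24\sum_{n\ge n_0}\Lambda_n^{-2}+\frac{768}{2^{n_0}\eta}.\tag{13}$$

If (12) fails, there are independent noise records with covariance $\sigma^2\mathbf I$ for which infinitely many errors occur almost surely.

*Proof:* See Appendix B.

The bound (13) does not involve $q$ or $N$. Condition (12) holds for every fixed $L$, so the convergence in probability proved in [5] is in fact almost sure, throughout $\mathcal W$. If $L_M\sim M\exp\{-(\ln M)^\gamma\}$ with $0<\gamma<1$, then (12) holds exactly when $\gamma>1/2$.

## VI. Relation to Other Selection Rules

Let $\mathbf x^{(i)}=(x_{1i},\dots,x_{Mi})^T$. We call a rule a *quadratic criterion* if it maximizes

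$$\sum_{i\le k}\mathbf x^{(i)T}\mathbf B\,\mathbf x^{(i)}-\pi(k),\qquad \mathbf 1^T\mathbf B\mathbf 1=M .$$

Here the symmetric matrix $\mathbf B$ and the penalty $\pi$ are deterministic, and may depend on $M,q$, and $\eta$. The weight given to autocorrelations is $d=\sum_j|B_{jj}|$. The following rules are of this form.

1) AIC, MDL, and every Gaussian likelihood criterion with variance $\sigma^2$ and a deterministic penalty have $\mathbf B=\mathbf 1\mathbf 1^T/M$ and $d=1$.
2) The sequential estimator of [5, (21)] has $\mathbf B=\frac M{M-L}(\mathbf 1\mathbf 1^T/M-\mathbf 1_L\mathbf 1_L^T/L)$, where $\mathbf 1_L$ indicates the estimation records. Here $d=2$.
3) Least squares cross-validation with $L$ estimation records uses $M(2\bar x_{\rm val}\bar x_{\rm est}-\bar x_{\rm est}^2)$, averaged over a fixed set of partitions. Here $d=M/L$.
4) The symmetric estimator has $\mathbf B=(\mathbf 1\mathbf 1^T-\mathbf I)/(M-1)$. This is the only choice with $d=0$ that is invariant under permutations of the records.

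*Proposition 6:* Every quadratic criterion satisfies

$$\mathcal R\ge\tfrac14\Big(1-q^{-d/(2M\eta+2d)}\Big).\tag{14}$$

Its uniform consistency therefore requires $d\ln q=o(M\eta)$. For MDL, where $\pi(k)=k\ln M$, we also have $\mathcal R\ge\frac14(1-q^{-1/(2+\ln M)})$ for every $\eta$.

*Proof:* Assume $d>0$, put $\rho=M\eta$, and use signals with $a_i=\sqrt\eta$ for $i\le m$. Without noise, coordinate $i$ contributes $\rho$ if $i\le m$ and zero otherwise. If $\pi(k)-\pi(k-1)>\rho$ for some $k$, the rule errs on noiseless data of order $k$. If this increment is negative, it errs on noiseless data of order $k-1$. We may thus assume that all increments lie in $[0,\rho]$.

Let $\mathcal J$ be either $\{j:B_{jj}>0\}$ or $\{j:B_{jj}<0\}$, chosen so that $\delta=\sum_{j\in\mathcal J}|B_{jj}|\ge d/2$. In the positive case take $m=1$ and $i_r=1+r$. In the negative case take $m=q$ and $i_r=q+1-r$. For $1\le r<q$ and $j\in\mathcal J$, let the $\xi_{j,i_r}$ be independent impulses of squared height $t_r/|B_{jj}|$, where $t_r=r(\rho+2\delta)$. All other noise entries are zero. Some impulse is nonzero with probability at least

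$$1-\exp\Big(-\sum_{r<q}\delta/t_r\Big)\ge1-q^{-\delta/(\rho+2\delta)}.$$

Condition on $(r,j)$ being the first nonzero impulse in lexicographic order. With probability at least $1-\delta/t_r\ge1/2$, it is the only one in coordinate $i_r$. Independently, $\xi_{j,i_r}(\mathbf B\mathbf 1)_j\le0$ with probability at least $1/2$. Suppose both events occur.

In the positive case, coordinates $2,\dots,r+1$ contribute $t_r>r\rho\ge\pi(r+1)-\pi(1)$, so order $r+1$ beats the true order. In the negative case, coordinates $q-r+1,\dots,q$ contribute at most $r\rho-t_r<0\le\pi(q)-\pi(q-r)$, so order $q-r$ beats the true order. Since $\delta\ge d/2$, (14) follows.

If $\mathcal R\to0$, then $d\ln q/(\rho+d)\to0$. This forces $d=o(\rho)$, and hence $d\ln q=o(\rho)$. For MDL, repeat the positive case with $\delta=1$ and $\ln M$ in place of $\rho$. ◇

The zero noise entries in this proof can be replaced by independent impulses of very large height, which changes the probabilities arbitrarily little. The bounds therefore also hold for the worst case over independent, exactly white records.

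For example, let $\eta$ be fixed and $q\ge M^\gamma$ with $\gamma>0$. The worst-case error of MDL stays bounded away from zero, while that of the symmetric estimator with $L=1$ is of order $1/\ln^2M$. If $q\ge e^{M}$, no choice of penalty or partition makes any rule in 1)–3) uniformly consistent.

A difference remains even when $q=m+1$. For $j\ge2$, let the $\xi_{j,m+1}$ be independent impulses of squared height $9j\ln j$. By the second Borel–Cantelli lemma, infinitely many are nonzero. Each such $j$ gives $S_{M,m+1}^2>2M\ln M$ for $M=j-1$ or $M=j$. Thus MDL errs infinitely often almost surely, whereas the symmetric estimator with fixed $L$ errs only finitely often.

Finally, we compare with all possible rules. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all rules, which may use $\sigma$ and $\eta$. Put

$$h=\sqrt\eta/2,\qquad\beta=(1+h^2)^{-1/2}.$$

*Proposition 7:* There is an absolute constant $C$ such that, for all $M,q$, and $\eta$,

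$$\tfrac12\beta^Me^{-\sqrt M\operatorname{arsinh}h}\le\mathcal R^*\le C\beta^{M-16}.\tag{15}$$

Hence, if $M\to\infty$ and $M\eta\to\infty$, then uniformly in $q$ and $N$,

$$-\ln\mathcal R^*=(1+o(1))\,\frac M2\ln\Big(1+\frac\eta4\Big).\tag{16}$$

*Proof:* See Appendix C.

For two models this is essentially a problem about one scalar mean, and we claim no novelty in that case. The least favorable pair is given in [12], and optimal exponents are studied in [4], [16], following [2]. A union bound extends the scalar exponent only to $\ln q=o(M\ln(1+\eta/4))$. Proposition 7 removes this restriction. The rule that achieves it first takes a median of symmetric estimates, which by (7) confines $m$ to a window whose width is independent of $q$. For small $\eta$, (16) is asymptotic to $M\eta/8$, which cannot be exceeded even with two models in Gaussian noise.

## VII. Conclusion

For nested linear models and martingale difference noise with bounded conditional covariance, the symmetric estimator has worst-case error of order $\min\{1,\lambda^{-2}+\Delta^{-2}\}$, whatever the number of models. It is uniformly consistent exactly when it is so for two models in Gaussian noise, and the series (12) decides its almost sure consistency over the class. Likelihood criteria with deterministic penalties and least squares cross-validation need $M\eta$ to be larger by a factor of at least order $\ln q$.

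The results concern the worst case and do not assert an advantage in Gaussian noise. The numerical constants were not optimized, and the one in (15) is large. Nonnested models and data-dependent penalties were not analyzed.

## Appendix A

*Proof of Proposition 3:* Using an optimal matrix from (11) in (9) gives the upper bound $2\kappa_nM/((M-1)\lambda^2)$. By (1), $\lambda\to\infty$ implies $M\to\infty$.

For the lower bound, note that (11) is strictly feasible. Semidefinite programming duality therefore gives matrices $\boldsymbol\Pi_k\succeq0$ with

$$\sum_k\boldsymbol\Pi_k=\mathbf I,\qquad\sum_kw_k=\kappa_n,\qquad w_k=\mathbf c_k^T\boldsymbol\Pi_k\mathbf c_k .$$

(The same dual pair occurs in quantum detection [18].) Discard the indices with $w_k=0$, and set $\mathbf g_k=\boldsymbol\Pi_k\mathbf c_k/w_k$. Then $\mathbf c_k^T\mathbf g_k=1$, and $w_k\mathbf g_k\mathbf g_k^T\preceq\boldsymbol\Pi_k$ by the Cauchy–Schwarz inequality.

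Fix $\gamma>1/2$ and put $A^2=M\lambda$. For large $\lambda$, let $\boldsymbol\zeta_j$ be independent vectors equal to $\gamma A\mathbf g_k$ with probability $w_k/(\gamma A)^2$, and zero otherwise. Each is nonzero with probability $p=\kappa_n/(\gamma A)^2$. Moreover $E\boldsymbol\zeta_j\boldsymbol\zeta_j^T\preceq\mathbf I$, and $\boldsymbol\mu=E\boldsymbol\zeta_j=O(1/A)$. The constants in $O(\cdot)$ depend only on $n$ and $\gamma$.

Independently, let $\tau$ be the time of the first success in Bernoulli trials with success probability $A^{-2}$, and let $\boldsymbol\epsilon$ be a vector of $n$ independent symmetric signs. Put no noise in the first $m$ coordinates. In the last $n$, take

$$\boldsymbol\xi_j=\mathbf 0\quad(j<\tau),\qquad\boldsymbol\xi_\tau=A\boldsymbol\epsilon,\qquad\boldsymbol\xi_j=\boldsymbol\epsilon\circ(\boldsymbol\zeta_j-\boldsymbol\mu)\quad(j>\tau).$$

Given the past, $\boldsymbol\xi_j$ has mean zero. Its covariance is $\mathbf I$ on $\{\tau\ge j\}$ and at most $\mathbf I$ on $\{\tau<j\}$. The noise is thus in $\mathcal W$.

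Let $\mathcal E$ be the event that $\tau<M$ and exactly one of $\boldsymbol\zeta_{\tau+1},\dots,\boldsymbol\zeta_M$ is nonzero. Then

$$\mathcal P(\mathcal E)\ge\binom M2A^{-2}p\,(1-A^{-2})^M(1-p)^M=\frac{\kappa_n+o(1)}{2\gamma^2\lambda^2}.$$

On $\mathcal E$, let the nonzero value be $\gamma A\mathbf g_k$ and put $\nu=M-\tau$. In the last $n$ coordinates,

$$\mathbf Q_M=2A(\gamma A\mathbf g_k-\nu\boldsymbol\mu)-2(\nu-1)\gamma A\,\mathbf g_k\circ\boldsymbol\mu+\nu(\nu-1)\boldsymbol\mu\circ\boldsymbol\mu=2\gamma M\lambda\,\mathbf g_k+O(M).$$

For large $\lambda$ this gives $\mathbf c_k^T\mathbf Q_M>(M-1)\lambda$, that is, $J_{m+k}<J_m$. Also $J_m<J_l$ for $l<m$, by (3) and $M\eta>\lambda$. Hence $\hat m>m$ on $\mathcal E$. Letting $\gamma\downarrow1/2$ completes the proof. ◇

## Appendix B

*Proof of Proposition 5:* Use (9) and (10) with $r=1$. The matrices in them do not depend on $M$, so the seminorms are nonnegative submartingales.

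Overparametrization at some $M\in(2^n,2^{n+1}]$ implies $\|\mathbf Q_M\|_{\mathbf K}\ge2^n\Lambda_n$. Since $E\|\mathbf Q_{2^{n+1}}\|_{\mathbf K}^2\le6\cdot4^{n+1}$, Doob's inequality bounds its probability by $24\Lambda_n^{-2}$.

For $n\ge n_0$, put $\rho=2^n\eta$. Then $\rho\ge\lambda_{2^{n+1}}>1$. Underparametrization in the same range of $M$ implies

$$\rho/2\le2\sqrt\eta\,\|\mathbf S_M\|_{\mathbf K'}+2^{-n}\|\mathbf Q_M\|_{\mathbf K''}.$$

At $M=2^{n+1}$ the right side has second moment at most $24(\sqrt\rho+1)^2\le96\rho$. Doob's inequality bounds the probability by $384/\rho$. Summing over $n$ gives (13). By (1), its hypothesis holds for all large $n_0$, so (12) is sufficient.

Now suppose that (12) fails, and put

$$\Gamma_n=\Lambda_n\Big(1+\sum_{i\le n}\Lambda_i^{-2}\Big)^{1/2}.$$

Then $\Gamma_n>\Lambda_n$ and $\Gamma_n\to\infty$. Also $\sum\Gamma_n^{-2}=\infty$, because a divergent positive series still diverges when each term is divided by the corresponding partial sum (Abel–Dini).

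For $n\ge2$ and $2^{n-1}<j\le2^n$, let the $\xi_{j,m+1}$ be independent impulses of height $A_n$, where $A_n^2=2^{n+1}\Gamma_n$. Let all other noise coordinates be independent standard Gaussian. Let $\mathcal E_n$ be the event that exactly two impulses in this block are nonzero and that they have the same sign. These events are independent, and $\mathcal P(\mathcal E_n)\ge c\Gamma_n^{-2}$ for an absolute $c>0$. From now on restrict $n$ to one parity, chosen so that $\sum\mathcal P(\mathcal E_n)=\infty$.

Choose $M_n\in(2^n,2^{n+1}]$ with $\lambda_{M_n}=\Lambda_n$. Form $S'$ and $Q'$ as in Section II, in coordinate $m+1$, from the records $j\le M_n$ outside $(2^{n-1},2^n]$. Let

$$\mathcal G_n=\{|S'|\le A_n/8,\ |Q'|\le A_n^2/2\}.$$

Property 1 gives $\mathcal P(\mathcal G_n)\ge1-64/\Gamma_n-8/\Gamma_n^2\to1$. On $\mathcal E_n\cap\mathcal G_n$,

$$Q_{M_n,m+1}\ge2A_n^2-4A_n|S'|-|Q'|\ge A_n^2>(M_n-1)\Lambda_n,$$

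so $\hat m_{M_n}\ne m$.

The event $\mathcal G_n$ is independent of the family $\mathcal E_n,\mathcal E_{n+2},\dots$. Splitting according to the last $n\in[n_1,n_2]$ for which $\mathcal E_n$ occurs, we get

$$\mathcal P\Big(\bigcup_{n_1\le n\le n_2}\mathcal E_n\cap\mathcal G_n\Big)\ge\inf_{n\ge n_1}\mathcal P(\mathcal G_n)\ \mathcal P\Big(\bigcup_{n_1\le n\le n_2}\mathcal E_n\Big).$$

The last factor tends to one as $n_2\to\infty$. Letting $n_1\to\infty$ shows that infinitely many errors occur almost surely. ◇

## Appendix C

*Proof of Proposition 7:* For the lower bound we use the two-point distributions of [12]. Let $x_{j2}=h+\epsilon_j/\beta$, where the signs $\epsilon_j$ are independent with mean $-\beta h$ under $\mathcal P_1$ and $\beta h$ under $\mathcal P_2$. Then $x_{j2}$ has variance one, and mean $0$ or $\sqrt\eta$, respectively. Let the other coordinates be noiseless and the same in both cases, so that the orders are 1 and 2.

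For a sign sequence with sum $\Sigma$, the two probabilities have geometric mean $(\beta/2)^M$ and ratio $e^{2\Sigma\operatorname{arsinh}h}$. The two error probabilities of any rule therefore add up to at least

$$\sum_{\boldsymbol\epsilon}\min\{\mathcal P_1(\boldsymbol\epsilon),\mathcal P_2(\boldsymbol\epsilon)\}=\beta^M2^{-M}\sum_{\boldsymbol\epsilon}e^{-|\Sigma|\operatorname{arsinh}h}\ge\beta^Me^{-\sqrt M\operatorname{arsinh}h}.$$

The last step uses Jensen's inequality and $E|\Sigma|\le\sqrt M$ for uniform signs.

For the upper bound, put

$$n=1+\lceil6/\eta\rceil,\qquad r=\lceil96^2\beta^{-8n}\rceil .$$

Since $n\le2+6/\eta$, we have $\beta^{-n}\le e^{3/4}\beta^{-2}$. Hence $4r\le C\beta^{-16}$ with $C=2\cdot10^7$. If $M<n$, then $C\beta^{M-16}>1$ and there is nothing to prove. Otherwise the rule has two stages.

The first stage uses the standard median-of-blocks device (see [9] for U-statistics). Form $G=\lfloor M/n\rfloor\ge M/(2n)$ consecutive groups of $n$ records. In each, apply the symmetric estimator with $n-1$ estimation records. By (1), it has $1<\lambda<2$ and $\Delta\ge\sqrt6-\sqrt2>1$. Given the earlier groups, the noise still satisfies (2). By (7), each estimate thus misses $m$ by $r$ or more with conditional probability at most $24/\sqrt r\le\beta^{4n}/4$. Let $\tilde m$ be the lower median of the estimates. It misses by $r$ or more only if at least half of them do. A union bound over subsets of groups gives

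$$\mathcal P(|\tilde m-m|\ge r)\le2^G(\beta^{4n}/4)^{G/2}=\beta^{2nG}\le\beta^M .$$

The second stage uses exponential moments in the manner of [2]. Let $\psi(z)=\operatorname{arsinh}(\beta hz)$. If a random variable $z$ has mean $-h$ and variance at most one, then $Ez^2\le\beta^{-2}$, and Jensen's inequality gives

$$Ee^{\psi(z)}=E\big[\beta hz+\sqrt{1+\beta^2h^2z^2}\,\big]\le-\beta h^2+\sqrt{1+h^2}=\beta.\tag{17}$$

Since $\psi$ is increasing, the bound $Ee^{\psi(z)}\le\beta$ also holds when the mean is below $-h$.

Call coordinate $i$ *active* if $\sum_{j\le M}\psi(x_{ji}-h)\ge0$ or $\sum_{j\le M}\psi(-x_{ji}-h)\ge0$. Applying (17) conditionally, one record at a time, shows that a coordinate with $a_i=0$ is active with probability at most $2\beta^M$. If $|a_i|\ge2h$ and coordinate $i$ is inactive, then $\sum_j\psi(h-\operatorname{sgn}(a_i)x_{ji})>0$, because $\psi$ is odd. This has probability at most $\beta^M$.

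Select the largest active $i$ with $2\le i\le q$ and $i<\tilde m+r$, or select 1 if there is none. Suppose $|\tilde m-m|<r$. An error then requires either that $m\ge2$ and coordinate $m$ is inactive, or that some $i\le q$ with $m<i\le m+2r-2$ is active. By (3), $|a_m|\ge2h$ when $m\ge2$. The total error probability is therefore at most

$$\beta^M+\beta^M+2(2r-2)\beta^M\le4r\beta^M\le C\beta^{M-16}.$$

This proves (15).

Finally, if $M\to\infty$ and $M\eta\to\infty$, then $M\ln(1+h^2)\to\infty$. Moreover, $\operatorname{arsinh}h\le2\max\{1,1/h\}\ln(1+h^2)$, so $\sqrt M\operatorname{arsinh}h=o(M\ln(1+h^2))$. Taking logarithms in (15) gives (16). ◇

## References

[1] J. O. Berger and L. R. Pericchi, "The intrinsic Bayes factor for model selection and prediction," *J. Amer. Statist. Assoc.*, vol. 91, pp. 109–122, 1996.

[2] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, pp. 1148–1185, 2012.

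[3] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.*, vol. 38, pp. 808–835, 2010.

[4] R. Degenne and T. Mathieu, "Information lower bounds for robust mean estimation," arXiv:2403.01892, 2024.

[5] P. M. Djurić and S. M. Kay, "Model selection based on Bayesian predictive densities and multiple data records," *IEEE Trans. Signal Processing*, vol. 42, pp. 1685–1699, 1994.

[6] R. Dutta, M. Bogdan, and J. K. Ghosh, "Model selection and multiple testing: A Bayesian and empirical Bayes overview and some new results," arXiv:1510.00547, 2015.

[7] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inform. Theory*, vol. 59, pp. 1115–1128, 2013.

[8] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. Royal Statist. Soc. B*, vol. 41, pp. 190–195, 1979.

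[9] E. Joly and G. Lugosi, "Robust estimation of U-statistics," arXiv:1504.04580, 2015.

[10] Y. Kim, S. Kwon, and H. Choi, "Consistent model selection criteria on high dimensions," *J. Mach. Learn. Res.*, vol. 13, pp. 1037–1057, 2012.

[11] E. F. Mendes, "Consistent order selection under non-identifiability and dependence," arXiv:2609.23220, 2026.

[12] T. Nishiyama, "A tight lower bound for the Hellinger distance with given means and variances," arXiv:2010.13548, 2020.

[13] B. M. Pötscher, "Model selection under nonstationarity: Autoregressive models and stochastic linear regression models," *Ann. Statist.*, vol. 17, pp. 1257–1274, 1989.

[14] J. Shao, "Linear model selection by cross-validation," *J. Amer. Statist. Assoc.*, vol. 88, pp. 486–494, 1993.

[15] J. Shao, "An asymptotic theory for linear model selection," *Statist. Sinica*, vol. 7, pp. 221–264, 1997.

[16] B. P. G. van Parys and B. Zwart, "Optimal estimators for heavy-tailed mean estimation via convex analysis," arXiv:2606.27899, 2026.

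[17] M. Woodroofe, "On model selection and the arc sine laws," *Ann. Statist.*, vol. 10, pp. 1182–1194, 1982.

[18] H. P. Yuen, R. S. Kennedy, and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 125–134, 1975.

[19] P. Zhang, "Model selection via multifold cross validation," *Ann. Statist.*, vol. 21, pp. 299–313, 1993.

[20] Y. Zhang, W. Liu, and Y. Yang, "A unified descriptive-complexity framework for model selection under correlated designs," arXiv:2608.26618, 2026.
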